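# Committor Initialization without a Dominant Channel: Sharp Horizons for Doob's Lagrangian

Claude

*Autonomous unpublished manuscript*

## Abstract

Doob's Lagrangian samples rare transitions by optimizing a control that brings a diffusion to its target within a time $T$. A recent theorem states that the stationary committor gives a control exponentially close, in $T$, to the optimal one. It assumes a single transition channel, a spectral gap $\delta$ of order one and elliptic noise, and its proof does not control the constants as the noise $\epsilon$ vanishes. We drop the channel and gap assumptions and determine how large $T$ must be. For gradient-like drifts with nondegenerate equilibria, the required horizon has exact order $\log(1/\epsilon)+1/\delta$, whatever the number of channels and wells. When $\delta$ has order one, the horizon is $O(\epsilon^{-1/2})$ for every analytic potential and at most $\epsilon^{-1/2-o(1)}$ for every smooth one, and the exponent $1/2$ is attained. The upper bounds also hold for underdamped Langevin dynamics. Finally, we prove that natural-gradient descent started at the committor converges for every $T$, at a geometric rate independent of the dimension, the noise and the landscape.

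## 1 Introduction

Transitions between metastable states of a molecule are too rare to be sampled by direct simulation. Doob's Lagrangian (DL) replaces simulation by a control problem, whose solution $v^*$ conditions the dynamics to reach a target by time $T$ (Du et al., 2024). The optimization is sensitive to its starting point. Anonymous (2026) proposed starting from $\tilde v=\nabla\log q$, where $q$ is the committor. Their Theorem 3.2 asserts that $\tilde v$ is within $Ce^{-\delta T/2}$ of $v^*$ and that descent from $\tilde v$ converges, provided one channel dominates and the Dirichlet gap $\delta$ has order one.

Molecular landscapes have competing channels, intermediate wells and degenerate critical sets, and they are often simulated with second-order dynamics. There is also a quantitative difficulty. Passing from $q$ to $\nabla\log q$ divides by an exponentially small number, so a spectral expansion is informative at best for $T\gtrsim 1/(\epsilon\delta)$. We avoid this division by estimating the duration of the conditioned process directly.

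**Contributions.**

- **Committor initialization on general landscapes.** We bound the errors in the $h$-transform, the control and the mean passage time, with decay rate $\delta$ and explicit dependence on $\epsilon$. No assumption is made on channels or on the gap, and second-order dynamics are included (Theorem 3.1). Competing channels turn out to be harmless (Corollary 3.1).
- **Sharp horizons.** We prove matching lower bounds for nondegenerate equilibria, for every integer order of degeneracy, and for the class of analytic potentials (Theorem 3.2).
- **A universal descent rate.** Natural-gradient descent from the committor, with an explicit penalty schedule, reduces exactly to a scalar recursion. It converges geometrically for every $T$, however large the initial error (Theorem 4.1).

## 2 Related Work

**Committors as controls.** The control $\tilde v$ generates the transition path process (E & Vanden-Eijnden, 2006; Lu & Nolen, 2015). Singh & Limmer (2024) used the stationary committor to approximate finite-time optimal controls. Du et al. (2026) and Hartmann et al. (2026) learn it by stochastic control, regularizing it with an additive shift. A shift of this kind appears in Theorem 4.1. The closest result to ours is Theorem 3.2 of Anonymous (2026), which we discuss in Section 3.4.

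**Duration of conditioned diffusions.** At fixed noise, lifetime bounds for $h$-processes go back to Cranston & McConnell (1983), and Kim & Song (2008) identify the exponential tail for nonsymmetric elliptic diffusions. At small noise, Eckhoff (2005) gives a priori bounds on conditioned mean exit times of reversible diffusions. Cérou et al. (2013) and Bakhtin (2015) prove a limit law on the scale $\log(1/\epsilon)$ in one dimension, and Malinin & Chernyak (2010) treat a single multidimensional saddle by formal asymptotics. We need a different kind of estimate: a tail bound uniform in $T$, $\epsilon$ and the starting point. To our knowledge, no such bound was available for degenerate critical sets or second-order dynamics.

**Policy iteration.** Our descent step is a policy iteration step, whose relation to Newton's method is classical (Puterman & Brumelle, 1979). Convergence results for controlled diffusions include Possamaï & Tangpi (2024) and Sethi et al. (2024). Here the limiting problem has a hard deadline, and all constants are numerical.

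**Borrowed techniques.** Counting time along the level sets of a harmonic function is the idea of Cranston & McConnell (1983). Reparametrizing a Lyapunov function near critical values follows Łojasiewicz and Kurdyka (see Kurdyka, 1998). Treating near-critical sets by local polynomial approximation follows Yomdin (1983). The modified energy for second-order dynamics is standard (Haraux & Jendoubi, 1998).

## 3 Theory

We first express the initialization error as a tail probability, then bound that tail, and finally show that the bounds are sharp. The proofs are in Appendices A and B.

### 3.1 Background and notation

**Stochastic system.** Let $\Omega$ be $\mathbb R^d$ or a flat torus. Let $A,B\subset\Omega$ be disjoint closures of nonempty open sets with smooth boundary, such that $O=\Omega\setminus(A\cup B)$ is bounded and connected. Consider

$$dX_t=b(X_t)\,dt+\sqrt{2\epsilon}\,\sigma(X_t)\,dW_t,\qquad \mathcal L=\langle b,\nabla\rangle+\epsilon\operatorname{tr}(a\nabla^2),\qquad a=\sigma\sigma^\top, \tag{1}$$

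with smooth coefficients, in one of two settings.

- *First-order dynamics:* the state space is $D=O$, and $a$ is positive definite on $\bar D$.
- *Second-order dynamics:* $D=O\times\mathbb R^d$, $x=(y,w)$, $b=(w,-\nabla U(y)-\gamma w)$ and $a=\operatorname{diag}(0,\gamma I)$, with $\gamma>0$. Membership in $A$ or $B$ refers to the position $y$.

We assume that $b$ has no zero on $\partial D$, and that it has a zero in $D$ that is not linearly stable, such as a saddle. The *admissible* starting points are all points of $D$ in the first setting, and the points of an arbitrary fixed compact subset of $D$ in the second. Constants $c,C>0$ may depend on these data, but never on $\epsilon$, $T$ or the admissible point. We write $|u|_M^2=\langle u,Mu\rangle$.

**Controls.** Let $\tau$ be the exit time from $D$. As in the proof of Theorem 3.2 of Anonymous (2026), both $A$ and $B$ are absorbing:

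$$q(x)=\mathbb P_x(X_\tau\in B),\qquad h(x,t)=\mathbb P_x(X_\tau\in B,\ \tau\le T-t). \tag{2}$$

A control $v$ adds the drift $2Gv$, where $G=\epsilon a$. The committor control $\tilde v=\nabla\log q$ generates the law $\tilde{\mathbb Q}_x=\mathbb P_x(\,\cdot\mid X_\tau\in B)$. The optimal control $v^*=\nabla\log h$ generates $\mathbb Q_x^*=\tilde{\mathbb Q}_x(\,\cdot\mid\tau\le T)$. The corresponding expectations are $\tilde{\mathbb E}_x$ and $\mathbb E^*_x$. The gap is

$$\delta=\sup\{\lambda:\ x\mapsto\mathbb E_xe^{\lambda\tau}\text{ is locally bounded on }D\}>0. \tag{3}$$

For first-order dynamics this is the principal Dirichlet eigenvalue of $-\mathcal L$ (Pinsky, 1995). It may be exponentially small in $\epsilon$. Controls are measured in the norm of the Doob action,

$$\|f\|_*^2=\mathbb E_x^*\int_0^\tau|f(X_t,t)|_G^2\,dt. \tag{4}$$

For first-order dynamics, the unweighted norm of Anonymous (2026) is comparable to $\epsilon^{-1/2}\|f\|_*$.

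We use the standard theory of $h$-transforms. We also use the standard consequences of Hörmander's theorem and the support theorem: $q$, $h$ and the functions $q_\lambda$ of Appendix A are smooth and positive in the interior and solve their Kolmogorov equations, and $h(x,0)$ increases strictly to $q(x)$ as $T\to\infty$.

### 3.2 The initialization error as a tail probability

Put $p=p(x,T)=\tilde{\mathbb Q}_x(\tau>T)$. The following is the usual entropy formula for conditioning.

**Proposition 3.1 (Error identity).** *For all $\epsilon,T>0$ and $x\in D$,*

$$\frac{h(x,0)}{q(x)}=1-p,\qquad \|\tilde v-v^*\|_*^2=-\log(1-p). \tag{5}$$

The optimal Doob action is $D_{\rm KL}(\mathbb Q^*_x\|\mathbb P_x)=-\log h(x,0)$. So (5) is also the excess of this action over its infimum in $T$.

### 3.3 Committor initialization on general landscapes

Call $b$ *gradient-like* if there is a nonnegative $H\in C^2(\bar D)$, with $\operatorname{tr}(a\nabla^2H)$ bounded, such that

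$$\langle b,\nabla H\rangle\le-c\,\big(|b|^2+|\nabla H|^2\big). \tag{6}$$

This covers $b=-M(x)\nabla U$ for every smooth $U$ and every smooth matrix field $M$ with positive definite symmetric part, so reversibility is not needed. Second-order dynamics are always gradient-like. Indeed, $H=\frac12|w|^2+U+\eta\langle\nabla U,w\rangle+C$ satisfies

$$\langle b,\nabla H\rangle=-\gamma|w|^2-\eta|\nabla U|^2+\eta\langle w,\nabla^2U\,w\rangle-\eta\gamma\langle\nabla U,w\rangle,$$

which gives (6) for small $\eta>0$.

Let $Z_0$ be the zero set of $b$ in $D$. Our bounds involve a delay $T_\epsilon$ and a shape parameter $\nu_\epsilon\ge1$, taken from any applicable row of the following table. In rows (a)–(d), $b$ is gradient-like.

| | Hypothesis on $b$ | $T_\epsilon$ | $\nu_\epsilon$ |
|---|---|---|---|
| (a) | the Jacobian $Db$ is invertible on $Z_0$ | $C\log(1/\epsilon)$ | $C$ |
| (b) | $Z_0$ is finite, and near it $b$ is analytic with $\lvert b\rvert\ge c\operatorname{dist}(\cdot,Z_0)^k$, $k>1$ | $C\epsilon^{-(k-1)/(2k)}$ | $C\epsilon^{-(k-1)/(2k)}$ |
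| (c) | $b$ is analytic near $Z_0$ | $C\epsilon^{-1/2}$ | $C\epsilon^{-1/2}$ |
| (d) | no further hypothesis; any $\alpha>0$ | $C_\alpha\epsilon^{-1/2-\alpha}$ | $C_\alpha\epsilon^{-1/2-\alpha}$ |
| (e) | any smooth drift, first-order dynamics | $C$ | $C/\epsilon$ |

**Theorem 3.1 (Committor initialization).** *For all sufficiently small $\epsilon$ and all admissible $x$,*

$$\tilde{\mathbb E}_xe^{\lambda\tau}\le e^{\lambda T_\epsilon}(1-\lambda/\delta)^{-\nu_\epsilon},\qquad 0\le\lambda<\delta. \tag{7}$$

*Let $T\ge T_\epsilon+2\nu_\epsilon/\delta$, and put $s=\delta(T-T_\epsilon)$ and $\Gamma=(es/\nu_\epsilon)^{\nu_\epsilon}e^{-s}$. Then:*

*(i) $0\le q(x)-h(x,0)\le\Gamma\,q(x)$;*

*(ii) $\|\tilde v-v^*\|_*^2\le2\Gamma$;*

*(iii) $0\le\tilde{\mathbb E}_x\tau-\mathbb E^*_x\tau\le T\,\Gamma$.*

Replacing $T$ by $T-t$ in (i) gives the bound for $h(x,t)$. The error in (i) is relative, so the bound remains useful where $q$ is exponentially small. For first-order dynamics it is uniform up to $\partial A$.

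A deep well makes $\delta$ small even if reactive paths rarely visit it. The next result removes this effect.

**Corollary 3.1 (Competing channels and side wells).** *In case (a), if no zero of $b$ in $D$ is linearly stable, then $\delta\ge c$ and $p(x,T)\le\epsilon^{-C}e^{-cT}$ for small $\epsilon$ and all $T>0$.*

*More generally, in case (a) with $d\ge2$, let $R\subset O$ be a union of small fixed closed balls around the positions of the linearly stable zeros. For $x$ admissible for the pair $(A\cup R,B)$,*

$$p(x,T)\le\tilde{\mathbb Q}_x(X\text{ visits }R\text{ before }\tau)+\epsilon^{-C}e^{-cT}. \tag{8}$$

### 3.4 Sharpness of the horizons

Define the worst-case horizon

$$T_{\rm c}=\inf\{T:\ \|\tilde v-v^*\|_*^2\le\log2\text{ for all }x\in D\}.$$

By (5), the condition is that $p(x,T)\le1/2$ for all $x$.

**Theorem 3.2 (Sharpness).** *Consider first-order dynamics with $\epsilon$ small.*

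*(i) For every drift, $\sup_xp(x,T)\ge e^{-\delta T}$ and $T_{\rm c}\ge c\,(\log(1/\epsilon)+1/\delta)$. In case (a), $T_{\rm c}\asymp\log(1/\epsilon)+1/\delta$.*

*(ii) For each integer $k\ge2$ there is an analytic gradient system on the two-torus, in case (b), with $\delta\asymp1$ and $T_{\rm c}\asymp\epsilon^{-(k-1)/(2k)}$. There is also one in case (c) with $\delta\asymp1$ and $T_{\rm c}\asymp\epsilon^{-1/2}$.*

**Comparison with the earlier statement.** Theorem 3.1 differs in form from Theorem 3.2 of Anonymous (2026), for four reasons.

1. Their constants depend on the infimum of $q$ over the support of the optimal marginals. That support reaches $\partial A$, so the infimum is zero. By Theorem 3.2(i), a delay growing with $1/\epsilon$ is unavoidable even when $\delta\asymp1$.
2. The factor $T$ in (iii), absent from their bound, is necessary. At fixed $\epsilon$ and $x$, the difference of the means is at least a positive multiple of $Te^{-\delta T}$ for large $T$ (Appendix B.1).
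3. They treat a unique channel as equivalent to a gap of order one. On the torus, $U=-\cos2x_1-\cos x_2$ has two symmetric channels between its two minima. With $A$ and $B$ small discs around the minima, Corollary 3.1 still gives $\delta\ge c$.
4. The action $-\log h(x,0)$ decreases strictly in $T$, so no finite $T$ minimizes it. We therefore choose $T$ by Theorem 3.1 and optimize only the control.

## 4 A convergent iteration for Doob's Lagrangian

The committor control misses the deadline with positive probability, so descent from it requires a penalized objective. For $\kappa>0$ and a control $v$ that avoids $A$, define

$$V^v_\kappa(x,t)=\mathbb E^v_{x,t}\Big[\int_t^{\tau\wedge T}|v|_G^2\,ds+\mathbf 1_{\{\tau>T\}}\big(\kappa-\log q(X_T)\big)\Big]. \tag{9}$$

A late path pays the action needed to finish the transition, plus a fine $\kappa$. The policy-gradient formula identifies $2(v+\nabla V^v_\kappa)$ as the gradient of this cost in the metric $\mathbb E^v\int|\cdot|_G^2\,dt$. We take steps of size $1/2$ and raise the fine on a fixed schedule:

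$$v_0=\tilde v,\qquad v_{n+1}=-\nabla V^{v_n}_{\kappa_{n+1}},\qquad \kappa_n=\log(1+1/c_n),\qquad c_n=10\,(0.9)^{n-1}. \tag{10}$$

**Theorem 4.1 (Universal convergence).** *There are functions $\rho_n:[0,1]\to(0,13\,(0.9)^n]$, depending only on $n\ge1$, with the following property. For either dynamics, any drift, all $\epsilon,T>0$ and all $x\in D$, the iteration (10) is well defined and, with $m=h/q$,*

$$v_n-v^*=\frac{\rho_n(m)}{m+\rho_n(m)}\,(\tilde v-v^*),\qquad \|v_n-v^*\|_*^2\le\log\Big(1+13\,(0.9)^n\frac{p}{1-p}\Big). \tag{11}$$

At every point, each iterate lies on the segment between $\tilde v$ and $v^*$, so the iteration never overshoots. A squared error $\eta$ is reached once $n\ge10\big(\|\tilde v-v^*\|_*^2+\log(13/\eta)\big)$. Past the horizon of Theorem 3.1, this is $O(\log(1/\eta))$ steps with an absolute constant.

## 5 Conclusion

The horizon at which the committor becomes a good initialization is governed by the gap and by the degeneracy of the equilibria. Its order does not depend on the number of channels, and descent from the committor converges even below that horizon.

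The constants in Theorem 3.1 depend on the dimension and the landscape. The lower bounds concern first-order dynamics and the worst starting point, and we do not know whether row (e) is sharp. Theorem 4.1 assumes the exact committor and exact steps in function space, so it does not cover neural or Gaussian parametrizations.

## A Theoretical Supplements

Let $\tau_j\uparrow\tau$ be the exit times from an increasing sequence of relatively compact open sets exhausting $D$. Put $\zeta_j=\tau_j\wedge(T-1/j)$ and $\mathcal L^v=\mathcal L+2\langle Gv,\nabla\rangle$. Except in A.1 and A.5, $\epsilon$ is small.

### A.1 Proof of Proposition 3.1 (Error identity)

The first identity is the definition of conditional probability. Since $\mathcal L^{\tilde v}f=\mathcal L(qf)/q$, the ratio $m=h/q$ solves $(\partial_t+\mathcal L^{\tilde v})m=0$. Hence, for a control of the form $v=\tilde v+f(m)\nabla m$,

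$$(\partial_t+\mathcal L^v)\,\Phi(m)=(\Phi''+2f\Phi')(m)\,|\nabla m|_G^2. \tag{12}$$

The control $v^*$ corresponds to $f(y)=1/y$.

Let $m_j=m(X_{\zeta_j},\zeta_j)=\tilde{\mathbb Q}_x(\tau\le T\mid\mathcal F_{\zeta_j})$. By continuity of paths, $\{\tau\le T\}\in\bigvee_j\mathcal F_{\zeta_j}$, so $m_j\to\mathbf 1_{\{\tau\le T\}}$ almost surely. The density of $\mathbb Q^*_x$ with respect to $\tilde{\mathbb Q}_x$ on $\mathcal F_{\zeta_j}$ is $m_j/m(x,0)$. Itô's formula with $\Phi=-\log$ therefore gives

$$\mathbb E_x^*\int_0^{\zeta_j}|\nabla\log m|_G^2\,dt=-\log m(x,0)+\frac{\tilde{\mathbb E}_x[m_j\log m_j]}{m(x,0)}.$$

The last term tends to zero by bounded convergence, and $\nabla\log m=v^*-\tilde v$. ∎

### A.2 Two lemmas on the slow region

Let $Z_r=\{x\in D:|b(x)|\le r\}$. As $r\downarrow0$ these sets shrink to the compact set $Z_0\subset D$. We fix $r_0>0$ small enough that all neighborhoods of $Z_{3r_0}$ used below lie in a compact subset of $D$.

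We use the following consequence of Golse et al. (2019, Theorem 4). Let $f\ge0$ be a smooth solution of

$$\partial_tf+w\cdot\nabla_yf=\nabla_w\cdot(\mathsf A\nabla_wf)+\mathsf B\cdot\nabla_wf\qquad\text{for }-1<t\le0,\ |y|<1,\ |w|<1,$$

where $\mathsf A$ is uniformly elliptic and $\mathsf A,\mathsf B$ are bounded. Then $f(-\Delta,0,0)\le Cf(0,0,0)$, with $\Delta\in(0,1)$ and $C$ depending only on the dimension and these bounds. When nothing depends on $y$, this is the parabolic Harnack inequality.

**Lemma A.1 (Harnack chains).** *We have $\delta\le C$. Moreover, let $u>0$ solve $(\mathcal L+\lambda)u=0$ in $D$ with $\lambda\ge0$, and let $\sqrt\epsilon\le r\le3r_0$. If $x$ and $x'$ are joined by a path of length at most $\ell$ in $Z_r$, then*

$$|\log u(x)-\log u(x')|\le C\,\frac{r^2}{\epsilon}\Big(1+\frac\ell r\Big). \tag{13}$$

*Proof.* We claim that

$$e^\lambda u(x')\le e^{Cr^2/\epsilon}u(x)\qquad\text{whenever }x,x'\in Z_r\text{ and }|x-x'|\le r.$$

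Subdividing the path then gives (13). Taking $x=x'\in Z_0$, $r=\sqrt\epsilon$ and $u(x)=\mathbb E_x[e^{\lambda\tau};X_\tau\in B]$ with $\lambda<\delta$ gives $\delta\le C$.

Consider second-order dynamics. Let $\xi$ be the cubic curve with $(\xi,\dot\xi)=x$ at time $0$ and $(\xi,\dot\xi)=x'$ at time $1$. Both velocities are at most $r$, so $|\xi-\xi_0|+|\dot\xi|+|\ddot\xi|\le Cr$ on $[0,2]$. The function $f(t,y,w)=e^{\lambda t}u(\xi_t+y,\dot\xi_t+w)$ solves

$$\partial_tf+w\cdot\nabla_yf+\mathsf b\cdot\nabla_wf+\gamma\epsilon\,\nabla_w\!\cdot\!\nabla_wf=0,\qquad \mathsf b=-\nabla U(\xi_t+y)-\gamma(\dot\xi_t+w)-\ddot\xi_t.$$

Here $|\mathsf b|\le Cr$ for $|y|,|w|\le r$. For $t_0\in[0,1]$ and $0<s\le\epsilon/r^2$, the rescaled function

$$f\big(t_0-st,\,-\sqrt{\epsilon s^3}\,y,\,\sqrt{\epsilon s}\,w\big)$$

solves the equation in the cited theorem, with $\mathsf A=\gamma I$ and $|\mathsf B|\le Cr\sqrt{s/\epsilon}\le C$. Thus $f(t_0+s\Delta,0,0)\le Cf(t_0,0,0)$. Take $n=\lceil r^2/(\epsilon\Delta)\rceil$ and $s=1/(n\Delta)$, and iterate $n$ times. This proves the claim.

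For first-order dynamics, let $\xi_t=x+t(x'-x)$ and $f(t,w)=e^{\lambda t}u(\xi_t+w)$. The drift $b-\dot\xi$ is again $O(r)$, and the same scaling applies. Writing the rescaled equation in divergence form adds only a bounded drift. ∎

An *$r$-cover of size $N$* is a finite family of sets $S_i\subset Z_{3r}$ covering $Z_r$, together with numbers $\ell_i$, such that:

- any two points of $S_i$ are joined in $Z_{3r}$ by a path of length at most $\ell_i$;
- $\sum_i(1+\ell_i/r)\le N$.

**Lemma A.2 (Covers).** *For $0<r\le r_0$ there is an $r$-cover of size $N(r)$, where $N(r)=C$, $Cr^{1/k-1}$, $Cr^{-1}$ and $C_\alpha r^{-1-2\alpha}$ in cases (a), (b), (c) and (d) respectively.*

*Proof.* In case (a) there are finitely many zeros, and each point of $Z_r$ is within $Cr$ of one of them. By Taylor's formula, $|b|\le r+Cr^2\le3r$ on the segment joining the point to that zero.

For the other cases we use the quasi-convex decomposition of Kurdyka & Parusiński (2006); see also Kocel-Cynk (2007). It states that a set $Y\subset\mathbb R^n\times\mathbb R^{n'}$ definable in an o-minimal structure is a finite union of sets $Y^i$ with the following property. Any two points $x,x'$ of a fiber $Y^i_t$ are joined in that fiber by a path of length at most $C|x-x'|$, with $C$ independent of $t\in\mathbb R^{n'}$. This applies to semialgebraic sets and to sets defined by analytic inequalities on compact cubes.

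In case (c), cover a neighborhood of $Z_0$ by finitely many compact cubes near which $b$ is analytic. Apply the decomposition to $\{(x,r):|b(x)|^2\le r^2\}$ over each cube. This gives boundedly many pieces, with $\ell_i\le C$. In case (b), each piece is connected and lies within $Cr^{1/k}$ of the finite set $Z_0$, so $\ell_i\le Cr^{1/k}$.

In case (d), fix an integer $L$. Cover $Z_r$ by $O(\rho^{-\dim D})$ cubes of side $\rho=c_Lr^{1/L}$. For $c_L$ small, $b$ is within $r$ of a Taylor polynomial $P$ of degree less than $L$ on each cube. Inside that cube,

$$Z_r\subset\{|P|\le2r\}\subset Z_{3r}.$$

The middle sets form one semialgebraic family, parametrized by the cube, by $r$ and by the coefficients of $P$. Each therefore splits into at most $C_L$ pieces with $\ell_i\le C_L\rho$. The resulting size is at most $C_Lr^{-1-\dim D/L}$, and we take $L$ large. ∎

### A.3 Proof of Theorem 3.1 (Committor initialization)

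**1. Exponential tilting.** For $0\le\lambda<\delta$, let

$$q_\lambda(x)=\mathbb E_x[e^{\lambda\tau};X_\tau\in B],\qquad d\mathbb Q_x^\lambda=\frac{e^{\lambda\tau}\mathbf 1_{\{X_\tau\in B\}}}{q_\lambda(x)}\,d\mathbb P_x,\qquad \mathcal W=-\epsilon\log q_\lambda.$$

Then $(\mathcal L+\lambda)q_\lambda=0$, and $\mathbb Q^\lambda$ is the law of the diffusion with generator $\mathcal L_\lambda=\mathcal L-2\langle a\nabla\mathcal W,\nabla\rangle$. Moreover,

$$\tilde{\mathbb E}_xe^{\lambda\tau}=q_\lambda(x)/q(x),\qquad \partial_\lambda\log q_\lambda(x)=\mathbb E_x^\lambda\tau<\infty.$$

So (7) follows by integrating in $\lambda$ the bound

$$\mathbb E^\lambda_x\tau\le T_\epsilon+\frac{\nu_\epsilon}{\delta-\lambda}. \tag{14}$$

In Stages 2–4 we prove (14) for $x$ in a fixed bounded set with $q(x)\ge e^{-K/\epsilon}$, where $K$ is any fixed constant. At such points $\mathcal W(x)\le K$. All constants are uniform in $\lambda$, because $\lambda<\delta\le C$.

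**2. Three general estimates.** Fix $\mu\in(\lambda,\delta)$ and put $\psi=q_\mu/q_\lambda$. The Markov property gives

$$\mathbb E^\lambda_z[\psi(X_t);t<\tau]\le e^{-(\mu-\lambda)t}\psi(z).$$

Suppose that $\log\psi$ has oscillation at most $\omega$ on a compact set $S\subset D$. For $z\in S$ it follows that $\mathbb Q^\lambda_z(X_t\in S,\,t<\tau)\le\min(1,e^{\omega-(\mu-\lambda)t})$. Integrate in $t$, and use the strong Markov property at the first visit to $S$. For every starting point $x$ we obtain

$$\mathbb E^\lambda_x\int_0^\tau\mathbf 1_S(X_t)\,dt\le\frac{1+\omega}{\mu-\lambda}. \tag{15}$$

Our bounds on $\omega$ will not depend on $\mu$, so we may let $\mu\uparrow\delta$.

Next, the equation for $q_\lambda$ gives $\mathcal L_\lambda\mathcal W=\epsilon\lambda-|\nabla\mathcal W|_a^2$. For a $C^2$ function $H$ and $F=\mathcal W+\theta H$, completing the square gives

$$\mathcal L_\lambda F=-|\nabla F|_a^2+\theta\mathcal LH+\theta^2|\nabla H|_a^2+\epsilon\lambda. \tag{16}$$

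Finally, Jensen's inequality gives $1/q_\lambda(z)\ge\mathbb E^\lambda_ze^{-\lambda\tau}\ge\exp(-\lambda\mathbb E_z^\lambda\tau)$. The negative part of $\mathcal W$ therefore satisfies

$$\mathbb E^\lambda_x\,\mathcal W^-(X_{\tau_j})\le\epsilon\lambda\,\mathbb E_x^\lambda(\tau-\tau_j)\longrightarrow0. \tag{17}$$

**3. Gradient-like drifts.** Take $H$ from (6) and fix $\theta>0$ small. By (16),

$$\mathcal L_\lambda F\le-|\nabla F|_a^2-c|b|^2+C\epsilon.$$

We reparametrize $F$ so that it decreases at a rate of order one outside a small neighborhood of $Z_0$.

Let $\mathcal R$ be the set of radii $r=2^n\sqrt\epsilon\le r_0$ with $n\ge0$. For $r\in\mathcal R$, take the cover of Lemma A.2. Condition (6) implies $|\nabla H|\le C|b|$. Together with (13), this shows that $F$ has oscillation at most $Cr^2(1+\ell_i/r)$ on $S_i$. Hence $F(Z_r)$ lies in a union $J_r$ of at most $N(r)$ intervals, of total length at most $Cr^2N(r)$. Define

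$$g(y)=1+\sum_{r\in\mathcal R}r^{-2}\exp\big(-\operatorname{dist}(y,J_r)/\epsilon\big).$$

Then

$$\epsilon|g'|\le g,\qquad g\le\frac C\epsilon,\qquad g(F)\ge\frac{c}{|b|^2+\epsilon}\ \text{ on }D,\qquad\int_{\mathbb R}(g-1)\le C\sum_{r\in\mathcal R}N(r).$$

For the third bound, use the smallest $r\in\mathcal R$ with $r\ge|b|$, or the constant term if there is none. For the fourth, the term of index $r$ has integral at most $r^{-2}(Cr^2+2\epsilon)N(r)$. Convolution with a smooth probability density supported in $[-\epsilon,\epsilon]$ preserves all four bounds, up to a change of $c$. So we may assume that $g$ is smooth.

Let $\Psi(y)=\int_0^yg$. Then

$$\mathcal L_\lambda\Psi(F)=g(F)\,\mathcal L_\lambda F+\epsilon g'(F)|\nabla F|_a^2\le g(F)\big(-c|b|^2+C\epsilon\big)\le-c'+C'\mathbf 1_{Z_{r_*}},$$

where $r_*$ is a large fixed multiple of $\sqrt\epsilon$.

Apply Dynkin's formula at $\tau_j$. Since $H\ge0$, we have $-\Psi(F)\le\|g\|_\infty\mathcal W^-$, so (17) removes the terminal term as $j\to\infty$. Since $F(x)\le C$, we obtain

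$$\mathbb E^\lambda_x\tau\le C\sum_{r\in\mathcal R}N(r)+C\,\mathbb E_x^\lambda\int_0^\tau\mathbf 1_{Z_{r_*}}(X_t)\,dt.$$

Now take an $r_*$-cover and apply (13) to $q_\mu$ and $q_\lambda$. On $\bar S_i$, the oscillation of $\log\psi$ is at most $C(1+\ell_i/r_*)$. Summing (15) over $i$ gives

$$\mathbb E^\lambda_x\tau\le C\sum_{r\in\mathcal R}N(r)+\frac{C\,N(r_*)}{\delta-\lambda}.$$

By Lemma A.2, this is (14) in cases (a)–(d).

**4. Arbitrary drifts.** Consider first-order dynamics, and let $\mathsf d$ be the distance to $\partial D$. Put $\beta=\chi(\mathsf d/\epsilon)$, where $\chi$ is smooth and nondecreasing, $\chi(t)=1-e^{-Mt}$ on $[0,1]$, and $\chi$ is constant on $[2,\infty)$. For $M$ large and fixed, ellipticity gives

$$\mathcal L\beta\le-c/\epsilon\quad\text{and}\quad\mathcal L\big(e^{M\mathsf d/\epsilon}-1\big)\ge0\qquad\text{on }\{\mathsf d<\epsilon\}. \tag{18}$$

For $H=\epsilon\beta$, both $|\nabla H|$ and $|\mathcal LH|$ are bounded uniformly in $\epsilon$. With $\theta$ small, (16) gives

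$$\mathcal L_\lambda F\le-c+C\mathbf 1_{\{\mathsf d\ge\epsilon\}}.$$

The set $\{\mathsf d\ge\epsilon/2\}$ is connected, with intrinsic diameter at most $C$. The elliptic Harnack inequality holds with a uniform constant on balls of radius $\epsilon/4$ centered in this set. So $\log q_\lambda$ and $\log q_\mu$ have oscillation at most $C/\epsilon$ there. Dynkin's formula for $F$, with (17) and (15), gives (14) in case (e).

**5. All admissible starting points.** Consider second-order dynamics. From any point, some path of finite action enters the interior of $B$ without meeting $A$. The Freidlin–Wentzell lower bound is locally uniform in the starting point, so $q\ge e^{-K/\epsilon}$ on any compact set, for some $K$. This proves (7) in that setting.

Now consider first-order dynamics. By (18) and the maximum principle, $1-q\le\beta/\chi(1)$ in the layer $\{\mathsf d<\epsilon\}$ along $\partial B$. Thus $q\ge c$ within $\epsilon/2$ of $\partial B$. The Harnack chain of Stage 4 then gives $q\ge e^{-C/\epsilon}$ at all points at distance at least $\epsilon/2$ from $A$. Near $\partial A$, compare $q$ with a multiple of the subsolution in (18), which dominates $\beta$. For some $C_1$ we obtain

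$$q\ge e^{-C_1/\epsilon}\beta\ \text{ in the layer along }\partial A,\qquad q\ge e^{-C_1/\epsilon}\ \text{ elsewhere}.$$

Let $\eta=\epsilon e^{-C_1/\epsilon}$, and let $\tau'$ be the exit time from $\{q<\eta\}$. On this set, the function $u=\eta\beta/q$ satisfies $0\le u\le\epsilon$ and $\mathcal L_0u=\eta\,\mathcal L\beta/q\le-1$. Hence $\sup_x\tilde{\mathbb E}_x\tau'\le\epsilon$, and Khasminskii's lemma gives

$$\tilde{\mathbb E}_xe^{\lambda\tau'}\le(1-\lambda\epsilon)^{-1}\le e^\lambda.$$

Under $\tilde{\mathbb Q}_x$ the process leaves $\{q<\eta\}$ through $\{q=\eta\}$, where (7) is already proved. The strong Markov property extends (7) to all of $D$, with $T_\epsilon$ increased by $1$.

**6. Conclusions (i)–(iii).** Take $\lambda=\delta(1-\nu_\epsilon/s)$. By (7),

$$p\le\tilde{\mathbb E}_xe^{\lambda(\tau-T)}\le\Gamma,$$

which is (i). Since $s\ge2\nu_\epsilon$, we have $\Gamma\le2/e$. Hence $-\log(1-p)\le2p$, and (5) gives (ii). For (iii), write

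$$\tilde{\mathbb E}_x\tau-\mathbb E^*_x\tau=\tilde{\mathbb E}_x[\tau;\tau>T]-p\,\mathbb E_x^*\tau\ge p\,(T-\mathbb E^*_x\tau)\ge0. \tag{19}$$

Since $\lambda T\ge s-\nu_\epsilon\ge1$, we have $\tau\mathbf 1_{\{\tau>T\}}\le Te^{\lambda(\tau-T)}$. The difference in (19) is therefore at most $T\Gamma$. ∎

### A.4 Proof of Corollary 3.1 (Competing channels and side wells)

Suppose first that no zero is linearly stable. We modify $H$ so that $\operatorname{tr}(a\nabla^2H)<0$ at every zero.

Let $z$ be a zero, and let $l$ be a complex left eigenvector of $Db(z)$ whose eigenvalue has nonnegative real part. Put $\xi=x-z$ and $P=|l\xi|^2$. Then $\langle Db(z)\xi,\nabla P\rangle\ge0$ and $\operatorname{tr}(a(z)\nabla^2P)>0$. For second-order dynamics the trace is positive because the eigenvector equation forces $l=0$ if the velocity component of $l$ vanishes.

Choose $M$ with $\operatorname{tr}(a\nabla^2(H-MP))(z)<0$. For small $\eta>0$, take a logarithmic cutoff $0\le\phi\le1$ that equals $1$ near $z$, is supported in $\{|\xi|\le\eta\}$, and satisfies $|\nabla\phi|\le\eta/|\xi|$. On its support,

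$$\langle b,\nabla(H-M\phi P)\rangle\le-c|\xi|^2+CM\eta|\xi|^2.$$

So for $\eta$ small, $H-M\phi P$ still satisfies (6), with a smaller constant.

Make this change at each zero, and call the result $\hat H$. For small fixed $\theta$ and small $\epsilon$, the function $u=e^{\theta\hat H/\epsilon}$ satisfies

$$\mathcal Lu/u\le-c\theta|b|^2/\epsilon+\theta\operatorname{tr}(a\nabla^2\hat H)\le-c'.$$

Thus $\mathbb E_xe^{c'\tau}\le u(x)/\inf u$, and $\delta\ge c'$. Taking $\lambda=\delta/2$ in (7) and using $\delta\le C$ gives $p\le\epsilon^{-C}e^{-cT}$.

In the general case, $\tilde{\mathbb Q}_x$ conditioned to avoid $R$ is the committor-controlled law for the pair $(A\cup R,B)$. The first part applies to this pair, and (8) follows. ∎

### A.5 Proof of Theorem 4.1 (Universal convergence)

**1. A scalar recursion.** Let $f_0=0$. We construct smooth functions on $[0,1]$ satisfying

$$f_{n+1}'+2f_nf_{n+1}=f_n^2,\qquad\int_0^1f_{n+1}=\kappa_{n+1}. \tag{20}$$

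For $n\ge1$ they will have the form $f_n(y)=1/(y+\rho_n(y))$, where $\rho_n>0$ has oscillation at most $c_n/10$. Since $\kappa_n=\int_0^1dy/(y+c_n)$, such a function $\rho_n$ must take the value $c_n$. Hence

$$0.9\,c_n\le\rho_n\le1.1\,c_n\le13\,(0.9)^n.$$

For $n=1$ take $f_1=\kappa_1$. Then $\rho_1=1/\kappa_1-y$ is positive, with oscillation $1=c_1/10$.

For $n\ge1$, the substitution $f_{n+1}=1/(y+\rho)$ turns the differential equation in (20) into

$$\rho'=-\Big(\frac{\rho_n-\rho}{y+\rho_n}\Big)^2.$$

Start from any $\rho(0)\in[c_{n+1},1.1c_{n+1}]=[0.9c_n,0.99c_n]$. The fraction is increasing in $\rho_n$. As long as $\rho\in[0.81c_n,0.99c_n]$, it therefore lies between $-0.09c_n/(y+0.9c_n)$ and $0.29c_n/(y+1.1c_n)$, and the second bound is the larger in modulus. The total decrease of $\rho$ is thus at most

$$0.29^2\,c_n/1.1<0.09\,c_n=c_{n+1}/10.$$

So the solution exists on $[0,1]$, stays in the stated range, and has the required oscillation.

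If $\rho(0)=c_{n+1}$, then $\rho\le c_{n+1}$ and $\int f_{n+1}\ge\kappa_{n+1}$. If $\rho(0)=1.1c_{n+1}$, then $\rho\ge c_{n+1}$ and $\int f_{n+1}\le\kappa_{n+1}$. By continuity, some initial value gives equality. This defines $\rho_{n+1}$.

**2. Identification of the iterates.** We show by induction that $v_n=\tilde v+f_n(m)\nabla m$. This holds for $n=0$. Assume it for $n$, and start the process at $(x,t)$.

Under $\tilde{\mathbb Q}$, the process $m_s=m(X_s,s)$ is a bounded martingale. By the formulas of Girsanov and Itô, the law controlled by $v_n$ has density

$$\exp\Big(\int_{m_t}^{m_{\zeta_j}}f_n(y)\,dy-\frac12\int_t^{\zeta_j}(f_n'+f_n^2)(m_s)\,d\langle m\rangle_s\Big)$$

with respect to $\tilde{\mathbb Q}$ on $\mathcal F_{\zeta_j}$. For $n\ge1$, (20) gives $f_n'+f_n^2=(f_n-f_{n-1})^2\ge0$. The densities are therefore bounded uniformly in $j$. So the controlled law is defined up to time $\tau\wedge T$, has a bounded density, and avoids $A$.

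Put $\Phi(y)=\int_y^1f_{n+1}$ and $V=-\log q+\Phi(m)$. From $\mathcal Lq=0$ we get $\mathcal L^v(-\log q)+|v|_G^2=|v-\tilde v|_G^2$ for every $v$. Combining this with (12) and (20),

$$(\partial_t+\mathcal L^{v_n})V+|v_n|_G^2=\big(f_n^2-f_{n+1}'-2f_nf_{n+1}\big)(m)\,|\nabla m|_G^2=0.$$

Itô's formula under $\tilde{\mathbb Q}$ gives $\tilde{\mathbb E}\int|\tilde v|_G^2\,ds\le-\log q(x)$ and $\tilde{\mathbb E}\int|\nabla m|_G^2\,ds\le1$. Since the density is bounded, the martingale part of $V(X_s,s)$ is bounded in $L^2$ under the controlled law.

By martingale convergence, as in A.1, $m_{\zeta_j}\to\mathbf 1_{\{\tau\le T\}}$, and $q(X_{\zeta_j})\to1$ on $\{\tau\le T\}$. Hence $V(X_{\zeta_j},\zeta_j)$ converges to the terminal cost in (9), with $\kappa=\kappa_{n+1}$. It follows that $V=V^{v_n}_{\kappa_{n+1}}$, and so

$$v_{n+1}=-\nabla V=\tilde v+f_{n+1}(m)\nabla m.$$

**3. The error.** Since $v^*=\tilde v+\nabla m/m$, the first formula in (11) follows.

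Put $\eta=13\,(0.9)^n$ and $\Theta(y)=\log(1+\eta/y)$. Since $\rho_n\le\eta$, we have $|v_n-v^*|_G\le|\Theta'(m)|\,|\nabla m|_G$. Also $\Theta''+2\Theta'/y=-(\Theta')^2$. Apply (12) under $\mathbb Q^*_x$, stop at $\zeta_j$, and use $\Theta\ge\Theta(1)$ on $(0,1]$. This gives

$$\|v_n-v^*\|_*^2\le\Theta(1-p)-\Theta(1)=\log\Big(1+\frac{\eta}{1+\eta}\cdot\frac p{1-p}\Big),$$

which implies the second formula in (11). ∎

## B Lower bounds and benchmark potentials

Differentiating (7) at $\lambda=0$ gives $\tilde{\mathbb E}_x\tau\le T_\epsilon+\nu_\epsilon/\delta$. By Markov's inequality, $T_{\rm c}\le2(T_\epsilon+\nu_\epsilon/\delta)$. It remains to prove the lower bounds in Theorem 3.2.

### B.1 Proof of Theorem 3.2(i)

**The spectral bound.** Let $\varphi>0$ be the principal Dirichlet eigenfunction. By Hopf's lemma, $\psi=\varphi/q$ is bounded. Since $\tilde{\mathbb E}_x[\psi(X_T);T<\tau]=e^{-\delta T}\psi(x)$,

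$$p(x,T)\ge e^{-\delta T}\,\psi(x)/\sup\psi.$$

Hence $\sup_xp\ge e^{-\delta T}$ and $T_{\rm c}\ge(\log2)/\delta$. Together with (19) and $\mathbb E_x^*\tau\le\tilde{\mathbb E}_x\tau$, this also proves item 2 of Section 3.4.

**The logarithmic bound.** Fix $z\in Z_0$ and a small fixed ball around $z$. For $x$ in this ball, rescale the equation $\mathcal Lq=0$ around $x$ by the length $\epsilon/(|x-z|+\sqrt\epsilon)$. The rescaled equation is uniformly elliptic, with coefficients bounded in $C^1$. The Harnack inequality and the interior gradient estimate give

$$\epsilon|\nabla\log q(x)|\le C\big(|x-z|+\sqrt\epsilon\big).$$

So $u=|x-z|^2+\epsilon$ satisfies $\mathcal L^{\tilde v}u\le Cu$ in the ball. Stopping the supermartingale $e^{-Ct}u(X_t)$ at the exit from the ball gives

$$\tilde{\mathbb Q}_z(\tau\le t)\le C\epsilon e^{Ct}.$$

Thus $T_{\rm c}\ge c\log(1/\epsilon)$. ∎

### B.2 Proof of Theorem 3.2(ii)

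**Potentials.** On $(\mathbb R/2\pi\mathbb Z)^2$, with coordinates in $[-\pi,\pi]$, take $a=I$ and

$$U=\cos x_1-\frac{\sin^{k+1}x_2}{k+1},\qquad b=-\nabla U=(\sin x_1,\ \sin^kx_2\,\cos x_2).$$

For case (c), which we label $k=\infty$, take $U=\cos x_1$. Let $A=\{|x_1|\ge2\}$, and let $B$ be the closed disc of radius $1/2$ around $(1,\pi/2)$.

All zeros of $b$ in $\bar D$ lie on the ridge $x_1=0$, and hypothesis (b), or (c) if $k=\infty$, holds. Under $\mathbb P$ the two coordinates $X^1,X^2$ are independent. Put

$$y_*=\epsilon^{1/(2k)}\quad(y_*=1\text{ if }k=\infty),\qquad T_*=y_*/\sqrt\epsilon.$$

We must show that $\delta\asymp1$ and $T_{\rm c}\ge cT_*$.

**The gap.** For small $\epsilon$, the function $u=\exp(\cos x_1/(2\epsilon))$ satisfies

$$\frac{\mathcal Lu}{u}=-\frac{\sin^2x_1}{4\epsilon}-\frac{\cos x_1}{2}\le-\frac14\qquad\text{on }D.$$

So $\delta\ge1/4$. Lemma A.1 gives $\delta\le C$.

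**The committor near the target.** We claim that $q\ge c$ on

$$\Sigma=\{|x_1|\le\sqrt\epsilon,\ |x_2-\pi/2|\le1/4\}.$$

Start in $\Sigma$. The scale function $\int e^{\cos x_1/\epsilon}dx_1$ shows that $X^1$ leaves $(-1,1)$ at $1$ with probability at least $c$. Given this event, Corollary 3.1 in dimension one shows that it does so by time $t_1=C\log(1/\epsilon)$ with probability at least $1/2$.

The drift of $X^2$ vanishes or points toward $\pi/2$ while $|X^2-\pi/2|\le1/2$. So $(X^2_t-\pi/2)^2-2\epsilon t$ is a supermartingale until $X^2$ leaves this interval. The probability of leaving by time $t_1$ is at most $4(1/16+2\epsilon t_1)\le1/2$. By independence, the process reaches $B$ before $A$ with probability at least $c/4$.

**The committor at the origin.** We claim that $q(0)\ge e^{-CT_*}$. For $k=\infty$, apply (13) along the ridge, with $r=\sqrt\epsilon$.

For finite $k$, the segment from the origin to $(0,y_*)$ lies in $Z_{\sqrt\epsilon}$. So (13) gives $q(0)\ge e^{-CT_*}q(0,y_*)$. For $x_2\in[y_*/2,\pi/2-1/4]$,

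$$\mathcal L\,x_2^{1-k}\le-c+C\epsilon y_*^{-k-1}\le-c/2,\qquad\text{and}\qquad y_*^{1-k}=T_*.$$

Started at $y_*$, the coordinate $X^2$ therefore leaves this interval in mean time at most $CT_*$. It leaves at the lower end with probability at most $2^{1-k}\le1/2$. So with probability at least $1/4$ it reaches the upper end by time $4CT_*$.

The process $X^1/\sqrt\epsilon$ has constant diffusion coefficient and bounded drift on $[-1,1]$. Started at $0$, it stays in this interval until time $4CT_*$ with probability at least $e^{-C'T_*}$. On the intersection of these two independent events, the process reaches $\Sigma$ before leaving $D$. This proves the claim.

**The cost of a short horizon.** Let $T=\vartheta T_*$ with $\vartheta\le1/2$. To reach $B$ from the origin, $|X^2|$ must reach $y_*$. Until then its drift is at most $\sqrt\epsilon$ in modulus, which contributes at most $y_*/2$ by time $T$. Hence

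$$h(0,0)\le\mathbb P\Big(\sup_{t\le T}\sqrt{2\epsilon}\,|W^2_t|\ge y_*/2\Big)\le2\exp\Big(-\frac{T_*}{16\vartheta}\Big).$$

For a small fixed $\vartheta$ it follows that $1-p(0,T)=h(0,0)/q(0)\to0$. Therefore $T_{\rm c}\ge\vartheta T_*$. ∎
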